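\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}

\title{A Short Proof of Universal Approximation\\ for Lipschitz Continuous Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer whose layers are small gradient steps is nonexpansive in its query. Furuya, Murari and Sch\"onlieb proved that such Transformers, with an affine lifting and a linear readout, approximate every scalar Lipschitz function of a query and a context measure on a compact domain, without exceeding its Lipschitz constants. We give a short proof of their theorem. The main observation is that one layer can add the ReLU or the context average of a feature to the linear span of the hidden coordinates, while keeping everything already in that span. We use this to evaluate one explicit min--max interpolant of the target. The proof needs no Stone--Weierstrass theorem, no parallel composition of networks and no earlier universality result. Its only external ingredient is Kantorovich--Rubinstein duality on a finite set. It also shows that a single attention layer suffices.
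\end{abstract}

\section{Introduction}

A Transformer makes a prediction from a query and a context, and a Lipschitz bound limits how far the prediction moves when either is perturbed. If the context is represented by the distribution of its tokens, contexts of all lengths can be compared in the Wasserstein-$1$ distance. One can then ask whether every Lipschitz target is approximated by Transformers that obey the same bounds as the target.

\citet[Theorem~8]{furuya2026} answered this question positively for an architecture whose MLP and attention layers are gradient steps of convex potentials. Their proof, which is the only one we know of, establishes a two-variable Restricted Stone--Weierstrass theorem and verifies its hypotheses. The lattice hypothesis requires merging two arbitrary deep Transformers, layer by layer, within the step-size constraints. The separation hypothesis uses this merging again, together with a universality theorem for $1$-Lipschitz ResNets.

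We avoid both tasks by following the \emph{linear span} of the hidden coordinates. A gradient step changes the coordinates that it reads, which makes it awkward to prescribe their values. With spare zero coordinates, however, the step also records the change it has made. The old values remain available as linear combinations, and that is all the next layer or the readout needs. A single network can therefore evaluate any finite formula built from affine functions, maxima, minima and context averages. It remains to write down one such formula that is close to the target and has the right Lipschitz constants.

\subsection{Related work}

\paragraph{Lipschitz-constrained neural networks.}
The Restricted Stone--Weierstrass theorem is due to \citet{anil2019}. The residual layers used below were studied by \citet{meunier2022} and \citet{sherry2024}. \citet{murari2025} proved their scalar universality in two ways, by that theorem and by representing piecewise affine functions with max and min layers. \citet{murari2026} treat vector-valued targets through interpolation of finite data. None of these works involves a context. Our interpolation formula is a finite form of the extension formula of \citet{mcshane1934}. In $\R^d$ it is essentially that of \citet[Proposition~2.2]{neumayer2023}, whose argument we use in a metric space. See \citet{hong2026} for ReLU realizations of related formulas.

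\paragraph{Lipschitz-constrained Transformers.}
The architecture and the theorem are those of \citet{furuya2026}. We also keep two ideas from the proof of their Lemma~13: contexts are distinguished by Kantorovich potentials, and an attention layer with vanishing scores computes an integral. Lemma~\ref{lem:span}(2) below is their rank-one construction, written for several integrals at once.

\paragraph{Approximation theory of Transformers and residual networks.}
\citet{furuya2025} proved universality on contexts given by measures, without Lipschitz constraints. Our approximant has the encode, pool and decode form of Deep Sets \citep{zaheer2017}. Approximation of Wasserstein distances through finitely many potentials appears in \citet{fornasier2023}. Adding zero coordinates and a linear readout is a known way to enlarge the reach of neural ODEs and invertible ResNets \citep{dupont2019,zhang2020}. Here we adapt it to layers that read and write through the same matrix.

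\subsection{Contributions}
\begin{itemize}
\item \textbf{A direct proof of the full theorem.} Two elementary lemmas, proved in Appendices~\ref{app:interpolation} and~\ref{app:span}, replace Lemmas~9--13 of \citet{furuya2026} and the results of \citet{murari2025} on which they rest.
\item \textbf{An explicit approximant with one attention layer.} The approximant is given by a closed formula. Only one of its attention layers differs from the identity, whatever the accuracy.
\end{itemize}

\section{Preliminary}

\subsection{Notation}

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\sigma(t)=\max\{t,0\}$ for the ReLU, applied entrywise. For $a\in\R^d$, let $u(a)=a/\|a\|_2$ if $a\neq0$, and let $u(0)=0$. A $\delta$-net of a metric space is a subset that has a point within distance $\delta$ of every point of the space.

For a compact set $\Omega\subset\R^d$, let $\cP(\Omega)$ be the set of its Borel probability measures, and let $p_\sharp\mu$ be the push-forward of $\mu$ by a map $p$. The distance $W_1(\mu,\nu)$ is the infimum of $\int\|x-y\|_2\,d\gamma(x,y)$ over couplings $\gamma$ of $\mu$ and $\nu$. Integrating $\varphi(x)-\varphi(y)$ against a coupling gives
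\begin{equation}\label{eq:weak}
\Bigl|\int\varphi\,d(\mu-\nu)\Bigr|\le W_1(\mu,\nu)
\qquad\text{for every $1$-Lipschitz }\varphi:\Omega\to\R.
\end{equation}
We use Kantorovich--Rubinstein duality \citep[Theorem~1.14]{villani2003} only in the following case, where it is linear programming duality: \emph{if $Y\subset\R^d$ is finite and $\mu,\nu\in\cP(Y)$, then $\int\psi\,d(\mu-\nu)=W_1(\mu,\nu)$ for some $1$-Lipschitz $\psi:Y\to\R$.}

\subsection{Lipschitz MLP layer}

An \emph{MLP layer} on $\R^h$ is a map
\begin{equation}\label{eq:mlp}
F(z)=z-\tau W^\top\sigma(Wz+b),
\qquad \tau\ge0,\quad \tau\|W\|_2^2\le2,
\end{equation}
where $W\in\R^{k\times h}$, $b\in\R^k$ and $k\in\mathbb{N}$.

\section{Lipschitz gradient-descent-type Transformer}

This section recalls the model of \citet[Sections~3 and~4.1]{furuya2026}.

\subsection{Lipschitz attention layer}

An \emph{attention layer} on a compact set $D\subset\R^h$ is a map $\Gamma:\cP(D)\times D\to\R^h$ of the form
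\begin{equation}\label{eq:attention}
\Gamma(\nu,z)=z-\eta\,\frac{\int e^{\langle z,Aw\rangle}Aw\,d\nu(w)}{\int e^{\langle z,Aw\rangle}\,d\nu(w)},
\qquad \eta\ge0,\quad \eta\sup_{w\in D}\|Aw\|_2^2\le2,
\end{equation}
where $A\in\R^{h\times h}$.

\subsection{Lipschitz deep Transformer}

Fix a nonempty compact set $\Omega\subset\R^d$ and put $\cX=\cP(\Omega)\times\Omega$. The layers, and any affine map $Q:\R^d\to\R^h$, act on context--query pairs by
\[
\bar F(\nu,z)=(F_\sharp\nu,F(z)),\qquad
\bar\Gamma(\nu,z)=(\Gamma(\nu,\cdot)_\sharp\nu,\Gamma(\nu,z)),\qquad
\bar Q(\mu,x)=(Q_\sharp\mu,Q(x)).
\]
Let $\pi_2(\nu,z)=z$.

\begin{definition}[Networks and their readouts]\label{def:network}
A \emph{network} of width $h$ is a map
\[
\Phi=\pi_2\circ\bar F_L\circ\bar\Gamma_L\circ\cdots\circ\bar F_1\circ\bar\Gamma_1\circ\bar Q:\cX\to\R^h.
\]
Here $Q$ is affine, $F_\ell$ is an MLP layer, and $\Gamma_\ell$ is an attention layer on $\Omega_\ell$, for compact sets $\Omega_\ell,\tilde\Omega_\ell\subset\R^h$ satisfying
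\[
Q(\Omega)\subset\Omega_1,\qquad
\Gamma_\ell(\cP(\Omega_\ell)\times\Omega_\ell)\subset\tilde\Omega_\ell,\qquad
F_\ell(\tilde\Omega_\ell)\subset\Omega_{\ell+1}.
\]
The \emph{readout space} of $\Phi$ is the linear span of its coordinate functions,
\[
\cS(\Phi)=\{v^\top\Phi:v\in\R^h\}.
\]
\end{definition}

\begin{remark}\label{rem:append}
A layer with step size zero is the identity, and every layer has bounded image on a compact domain. Hence a layer of either kind can be appended to a network $\Phi$: pair it with an identity layer of the other kind, and choose compact sets containing the new images. Since each stage moves the context tokens and the query by the same map, the appended layer receives the pair $(\Phi(\mu,\cdot)_\sharp\mu,\Phi(\mu,x))$.
\end{remark}

\section{Approximation result}

\subsection{Main result}

For $C>0$, let $\mathcal{C}_{1,C}(\cX,\R)$ consist of the functions that are $1$-Lipschitz in $x$ for each $\mu$, and $C$-Lipschitz in $\mu$ with respect to $W_1$ for each $x$. By the triangle inequality, these are exactly the $1$-Lipschitz functions for the metric
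\[
\rho\bigl((\mu,x),(\nu,y)\bigr)=\|x-y\|_2+C\,W_1(\mu,\nu).
\]
The approximating class of \citet{furuya2026} is
\[
\mathcal{G}_C(\cX,\R)=\mathcal{C}_{1,C}(\cX,\R)\cap\mathcal{K}(\cX,\R),
\qquad
\mathcal{K}(\cX,\R)=\bigcup_{\Phi\text{ a network}}\cS(\Phi).
\]
As in their definition, the norms of $Q$ and $v$ are unrestricted.

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^d$ be compact, $C>0$ and $\Lambda^*\in\mathcal{C}_{1,C}(\cX,\R)$. For every $\varepsilon>0$, some $\Lambda\in\mathcal{G}_C(\cX,\R)$ satisfies
\[
\sup_{(\mu,x)\in\cX}|\Lambda(\mu,x)-\Lambda^*(\mu,x)|\le\varepsilon.
\]
Moreover, $\Lambda$ can be taken to be a readout of a network in which at most one attention layer differs from the identity.
\end{theorem}

The first assertion is Theorem~8 of \citet{furuya2026}. The second is a by-product of our proof.

\subsection{Proof of Theorem~\ref{thm:main}}

We state two lemmas. The first supplies the formula for $\Lambda$.

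\begin{lemma}[Min--max interpolation]\label{lem:interpolation}
Let $z_1,\dots,z_n$ be points of a metric space $(Z,d_Z)$, and let $f:\{z_1,\dots,z_n\}\to\R$ be $1$-Lipschitz. For $1\le i,j\le n$, let $s_{ij}:Z\to\R$ be $1$-Lipschitz with
\[
s_{ij}(z_i)=0,\qquad s_{ij}(z_j)=d_Z(z_i,z_j).
\]
Then $g=\min_i\max_j\{f(z_i)+s_{ij}\}$ is $1$-Lipschitz on $Z$ and equals $f$ at $z_1,\dots,z_n$.
\end{lemma}

The proof, in Appendix~\ref{app:interpolation}, is an evaluation of $g$ at the given points. The second lemma lets a network compute such formulas.

\begin{lemma}[Enlarging the readout space]\label{lem:span}
Let $\Phi$ be a network and let $f_1,\dots,f_m\in\cS(\Phi)$.
\begin{itemize}
\item[\rm(1)] By widening $\Phi$ and appending one MLP layer, one obtains a network whose readout space contains $\cS(\Phi)$ and all the functions $\sigma(f_k)$.
\item[\rm(2)] By widening $\Phi$ and appending one attention layer, one obtains a network whose readout space contains $\cS(\Phi)$ and all the functions $(\mu,x)\mapsto\int f_k(\mu,y)\,d\mu(y)$.
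\end{itemize}
\end{lemma}

In both cases the layer writes a small multiple of the new functions into spare zero coordinates. Appendix~\ref{app:span} gives the two matrices. We now prove the theorem.

\paragraph{Step 1: a finite net.}
Let $\delta=\varepsilon/(2+4C)$. Choose a finite $\delta$-net $Y$ of $\Omega$, and let $p:\Omega\to Y$ send each point to a nearest point of $Y$, with ties broken in a fixed order. Then $\|x-p(x)\|_2\le\delta$ and $W_1(\mu,p_\sharp\mu)\le\delta$ for all $(\mu,x)\in\cX$. On the simplex $\cP(Y)$, the distance $W_1$ is at most $\operatorname{diam}(Y)$ times the $\ell^1$ distance of the weights, so $(\cP(Y),W_1)$ has a finite $\delta$-net $P$. Since $\delta+2C\delta=\varepsilon/2$, the set
\[
P\times Y=\{(\mu_1,x_1),\dots,(\mu_n,x_n)\}
\]
is an $\varepsilon/2$-net of $(\cX,\rho)$.

\paragraph{Step 2: the approximant.}
For each pair $i,j$, duality on $Y$ gives a $1$-Lipschitz $\psi_{ij}:Y\to\R$ with $\int\psi_{ij}\,d(\mu_j-\mu_i)=W_1(\mu_i,\mu_j)$. By Lemma~\ref{lem:interpolation} with $Z=\Omega$, the function
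\begin{equation}\label{eq:potential}
\varphi_{ij}(x)=\min_{y\in Y}\,\max_{y'\in Y}\,\bigl\{\psi_{ij}(y)+\langle u(y'-y),x-y\rangle\bigr\}
\end{equation}
is $1$-Lipschitz on $\Omega$ and equals $\psi_{ij}$ on $Y$. Define
\begin{align}
s_{ij}(\mu,x)&=\langle u(x_j-x_i),x-x_i\rangle+C\int\varphi_{ij}\,d(\mu-\mu_i),\label{eq:piece}\\
\Lambda(\mu,x)&=\min_{i}\,\max_{j}\,\bigl\{\Lambda^*(\mu_i,x_i)+s_{ij}(\mu,x)\bigr\}.\label{eq:approximant}
\end{align}
By \eqref{eq:weak}, $s_{ij}$ is $1$-Lipschitz for $\rho$. It vanishes at $(\mu_i,x_i)$. Because $\mu_i$ and $\mu_j$ are supported in $Y$, its value at $(\mu_j,x_j)$ is $\|x_j-x_i\|_2+C\,W_1(\mu_i,\mu_j)$. Lemma~\ref{lem:interpolation} with $Z=\cX$ therefore shows that $\Lambda\in\mathcal{C}_{1,C}(\cX,\R)$ and that $\Lambda=\Lambda^*$ on the net. The difference $\Lambda-\Lambda^*$ is $2$-Lipschitz and vanishes on an $\varepsilon/2$-net, so $|\Lambda-\Lambda^*|\le\varepsilon$ on $\cX$.

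\paragraph{Step 3: the network.}
Readout spaces are vector spaces, and
\[
\max\{f,g\}=f+\sigma(g-f),\qquad \min\{f,g\}=f-\sigma(f-g).
\]
Repeated use of Lemma~\ref{lem:span}(1) thus adds to a readout space the maximum or minimum of any finitely many of its elements.

Start with $Q(x)=(x,1)$ and identity layers, so that the readouts are the affine functions of $x$. By \eqref{eq:potential}, we can add all the $\varphi_{ij}(x)$ using MLP layers. One application of Lemma~\ref{lem:span}(2) then adds all the $\int\varphi_{ij}\,d\mu$. The affine functions are still present, so by \eqref{eq:piece} the space now contains every $\Lambda^*(\mu_i,x_i)+s_{ij}$. By \eqref{eq:approximant}, further MLP layers add $\Lambda$. Hence $\Lambda\in\mathcal{K}(\cX,\R)$, with only one attention layer of nonzero step size. Together with Step~2, this proves the theorem. \qed

\section{Discussion}

The proof separates the two conditions that define $\mathcal{G}_C$. The Lipschitz bounds are read off the formula \eqref{eq:approximant}, and membership in $\mathcal{K}$ is linear algebra. The step-size constraints cause no difficulty, because Lemma~\ref{lem:span} works with any positive admissible step, however small. In particular, the construction does not need sharp estimates of the domains $\Omega_\ell$.

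Interpolation in Step~2 uses only that the $\mu_i$ have a common finite support $Y$ and that the prescribed values are $1$-Lipschitz for $\rho$. So $\mathcal{G}_C$ fits exactly any finite set of such data with finitely many tokens per context. The size of the network is also explicit. If maxima and minima are evaluated along binary trees, there are $2\lceil\log_2|Y|\rceil$ MLP layers before the attention layer and $2\lceil\log_2n\rceil$ after it, apart from identities. Each binary operation and each integral adds one coordinate, for a total width of $d+n^2(|Y|^2+1)$. The number $n$ grows very quickly as $\varepsilon\to0$, and we make no claim of efficiency.

Finally, as in the original proof, the lifting and the readout are not normalized. The Lipschitz bounds on $\Lambda$ hold, but they are not certified by a product of layer norms. Our argument does not address universality under the additional requirement that $Q$ and $v^\top$ both be nonexpansive.

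\appendix

\section{Proof of Lemma~\ref{lem:interpolation}}\label{app:interpolation}

Finite maxima and minima of $1$-Lipschitz functions are $1$-Lipschitz, so $g$ is too. Fix $k$. Taking $i=k$ in the minimum gives $g(z_k)\le f(z_k)$. Taking $j=k$ in each maximum gives
\[
g(z_k)\ge\min_i\{f(z_i)+d_Z(z_i,z_k)\}\ge f(z_k),
\]
where the last inequality holds because $f$ is $1$-Lipschitz. \qed

\section{Proof of Lemma~\ref{lem:span}}\label{app:span}

Let $h$ be the width of $\Phi$, and write $f=(f_1,\dots,f_m)^\top=B\Phi$ with $B\in\R^{m\times h}$.

We first widen $\Phi$ by $m$ zero coordinates. In Definition~\ref{def:network}, replace $Q$ by $(Q,0)$, each $W$ by $(W\ \ 0)$, each $A$ by $\operatorname{diag}(A,0)$, and each compact set $D$ by $D\times\{0\}$. Keep the biases and step sizes. The new layers act on $\R^h\times\{0\}$ as the old ones did on $\R^h$, and the norms in \eqref{eq:mlp} and \eqref{eq:attention} are unchanged. Thus $(\Phi,0):\cX\to\R^{h+m}$ is a network. We append a layer to it as in Remark~\ref{rem:append}.

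\medskip
\noindent(1) Take $W=(B\ \ I_m)$, $b=0$, and any $\tau>0$ allowed by \eqref{eq:mlp}. The new network is
\[
\begin{pmatrix}\Phi'\\ \Phi''\end{pmatrix}
=F\begin{pmatrix}\Phi\\0\end{pmatrix}
=\begin{pmatrix}\Phi-\tau B^\top\sigma(f)\\ -\tau\sigma(f)\end{pmatrix}.
\]
Its readout space contains the coordinates of $\Phi=\Phi'-B^\top\Phi''$ and of $\sigma(f)=-\Phi''/\tau$.

\medskip
\noindent(2) Take
\[
A=\begin{pmatrix}0&0\\ B&0\end{pmatrix}
\]
and any $\eta>0$ allowed by \eqref{eq:attention}; one exists because the domain is compact. The matrix $A$ sends a context token $(\Phi(\mu,y),0)$ to $(0,f(\mu,y))$, which is orthogonal to the query $(\Phi(\mu,x),0)$. All the exponentials in \eqref{eq:attention} therefore equal $1$, and the new network is
\[
(\mu,x)\longmapsto\begin{pmatrix}\Phi(\mu,x)\\ -\eta\int f(\mu,y)\,d\mu(y)\end{pmatrix}.
\]
Since $\eta>0$, its readout space contains $\cS(\Phi)$ and the required integrals. \qed

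\end{document}
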